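\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}

\title{Sketching semidefinite programs without a planted model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mixon and Xie proposed to speed up the semidefinite relaxation of minimum bisection by solving it on a random induced subgraph and labeling the remaining vertices by a vote.
The known guarantees for this method assume that the graph comes from the stochastic block model.
We show that no model is needed.
For any graph on which the relaxation has a strict dual certificate, we define a spectral measure of signal $\sigma>0$, and we prove that sampling vertices at rate $\gamma$ recovers the optimal clustering with probability $1-O(ne^{-\gamma\sigma})$.
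The resulting sampling rate is optimal up to a factor of $2$.
We also show that a second sample can certify, with high confidence, that the answer is exactly optimal for the whole graph, while reading only the edges that touch the sample.
Both results come from Laplace transform inequalities for signed Laplacians under vertex sampling.
\end{abstract}

\section{Introduction}

One reason to cluster with a convex relaxation is that its answer can be trusted without a model for the data.
If the relaxation returns a clustering, then that clustering is optimal, and a dual certificate proves it.
Random models help to explain why this happens often, but they play no role on any particular input.
Sketching appears to give up this advantage.
An algorithm that ignores most of a graph seems to rely on the unseen part resembling the part it saw, and it is unclear how such an algorithm could ever know that its answer is exactly optimal.

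To be concrete, take $n\geq2$ and a symmetric matrix $B\in[-1,1]^{n\times n}$, and consider
\begin{equation}
\label{eq.sdp}
\text{maximize}
\quad
\tr(BX)
\quad
\text{subject to}
\quad
\diag(X)=1,
\quad
X\succeq0.
\end{equation}
For a graph with adjacency matrix $A$, Abbe, Bandeira and Hall~\cite{ABH} take $B=2A-J+I$, where $J$ is the all-ones matrix, while Mixon and Xie~\cite{MX} take $B=A-\mu J$ with $\mu\in[0,1]$.
In either case, if $g\in\{\pm1\}^n$ is balanced and $gg^\top$ is the unique solution to \eqref{eq.sdp}, then $g$ is the unique minimum bisection.
We study the following form of the \textbf{sketch-and-solve} method of~\cite{MX}, with rate $\gamma\in(0,1)$:
\begin{itemize}
\item[1.]
Draw $V\subseteq[n]$ by including each vertex independently with probability $\gamma$.
\item[2.]
Solve \eqref{eq.sdp} for the $V\times V$ submatrix of $B$ to obtain $xx^\top$ with $x\in\{\pm1\}^V$.
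\item[3.]
For each $v\notin V$, put $x_v:=\operatorname{sign}(\sum_{u\in V}B_{uv}x_u)$, and return $x\in\{\pm1\}^n$.
\end{itemize}
The method returns nothing if step~2 lacks a unique solution of this form or if a vote in step~3 is tied.
Earlier work votes with $A$ in place of $B$, which suits communities of equal size.
It concerns the \textbf{stochastic block model} $\mathsf{SBM}(n/2,n/2,p,q)$, in which edges appear independently, with probability $p$ inside each of two planted halves and $q$ between them.

\begin{proposition}[\cite{MX,AB}]
\label{prop.known}
Fix $\alpha>\beta>0$, draw $G\sim\mathsf{SBM}(n/2,n/2,p,q)$ with $p=(\alpha\log n)/n$ and $q=(\beta\log n)/n$, and put $B=A-\mu J$.
Sketch-and-solve (voting with $A$) returns the planted communities with probability $1-o(1)$ in each of the following cases:
\begin{itemize}
\item[(a)]
$\mu$ is the edge density of $G$ and $\gamma>\frac{16}{3}\cdot\frac{2\alpha+\beta}{(\alpha-\beta)^2}$;
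\item[(b)]
$\mu=\frac{p-q}{\log(p/q)}$ and $\gamma>\frac{2}{(\sqrt\alpha-\sqrt\beta)^2}$.
\end{itemize}
\end{proposition}

Part~(a) is due to Mixon and Xie, who conjectured the threshold in (b), and part~(b) is due to Abdalla and Bandeira.
Both proofs use the fact that a random induced subgraph of a block model is again a block model, so the randomness of the edges does most of the work.
We ask what happens when the graph is fixed and only the sketch is random.
Our answer is the following:
\begin{center}
\textit{Every graph with enough signal can be clustered, and certified, from a sketch.}
\end{center}
The signal $\sigma$ of a clustering $g$ is the spectral gap of its dual certificate, after the entries of $B$ that agree with $g$ are discounted relative to those that disagree; see \eqref{eq.signal}.
Theorem~\ref{thm.main} shows that sketch-and-solve finds $g$ once $\gamma\geq(1+\epsilon)(\log n)/\sigma$, with no assumption on degrees, density or cluster sizes.
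The leading constant cannot be taken below $1/2$.
The theorem also gives a randomized test of exact optimality that reads about $\gamma n$ columns of $B$ and is sound on every input.
In the best case $\sigma=\Omega(n)$, we find and certify the optimum after reading $O(n\log n)$ of the $n^2$ entries.
The test also yields a way to choose $\gamma$ without knowing the signal, which was requested in~\cite{MX}.

For deterministic inputs, the sampling results we know of concern approximation.
Barak, Hardt, Holenstein and Steurer~\cite{BHHS} showed that subsampling a nearly regular instance preserves the value of the basic semidefinite relaxation up to an additive error, and Clum, Mixon, Villar and Xie~\cite{CMVX} used sketches to obtain high-confidence lower bounds on the $k$-means value.
Likewise, random submatrices can detect that a matrix is far from positive semidefinite~\cite{BCJ,NV}.
These results do not address exact optimality, which a single vertex can destroy.
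Randomized certificates of exact optimality were proposed by Bandeira~\cite{B} and developed for $k$-means in~\cite{IMPV}, but these read the entire input.

In Section~2, we observe that steps~2 and~3 are both governed by the smallest nontrivial eigenvalue of one matrix, which is a sum of independent nonsymmetric matrices.
Section~3 bounds both tails of this eigenvalue.
Section~4 contains the main result and shows that it is nearly sharp, and Section~5 lists some open problems.

\section{Exact recovery from a single eigenvalue}

A \textbf{weighting} $w$ assigns a real number $w_{uv}=w_{vu}$ to each pair of distinct $u,v\in[n]$.
Functions and inequalities apply to weightings pair by pair, and we read $w_{vv}$ as $0$ in sums.
Given \textbf{masses} $m\in[0,\infty)^n$, define operators on $\mathbb{R}^n$ by
\[
(L_u(w)f)(v):=w_{uv}\big(f(v)-f(u)\big),
\qquad
L(w,m):=\sum_{u\in[n]}m_uL_u(w).
\]
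Then $L(w):=L(w,1)$ is the usual Laplacian of $w$.
In general, $L(w,m)$ is not symmetric, but it annihilates the all-ones vector.
Its \textbf{nontrivial eigenvalues} are the $n-1$ that remain after removing one copy of $0$.

\begin{lemma}
\label{lem.spectrum}
The eigenvalues of $L(w,m)$ are real.
Let $\lambda(w,m)$ be the smallest nontrivial one, and let $V$ be the support of $m$.
Then $\lambda(w,m)>0$ if and only if
\begin{itemize}
\item[(i)]
$\sum_{\{u,v\}\subseteq V}m_um_vw_{uv}(f(u)-f(v))^2>0$ for every nonconstant $f\in\mathbb{R}^V$, and
\item[(ii)]
$d_v:=\sum_{u}m_uw_{uv}>0$ for every $v\notin V$.
\end{itemize}
Moreover, $\lambda(w-c,m)=\lambda(w,m)-c\sum_um_u$ for every $c\in\mathbb{R}$.
\end{lemma}

\begin{proof}
If $V$ is empty, then $L(w,m)=0$ and (ii) fails, so suppose otherwise.
For $v\notin V$, the $v$th column of $L(w,m)$ is $d_ve_v$.
The matrix is therefore block triangular, and its eigenvalues are $(d_v)_{v\notin V}$ together with those of the $V\times V$ block.
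This block is self-adjoint for the inner product $\langle f,h\rangle_m:=\sum_vm_vf(v)h(v)$, it annihilates constants, and its quadratic form is the one in (i).
This gives the first two claims.
Replacing $w$ with $w-c$ subtracts $c\sum_um_u$ from each $d_v$ with $v\notin V$, and it subtracts the same multiple of the identity from the restriction of the block to the orthogonal complement of the constants.
\end{proof}

We abbreviate $\lambda(w):=\lambda(w,1)$, so that
\begin{equation}
\label{eq.rayleigh}
\lambda(w)=\min\Big\{\sum_{u<v}w_{uv}(f(u)-f(v))^2:~f\perp1,~\|f\|_2=1\Big\}.
\end{equation}
In particular, $\lambda(w)$ is nondecreasing in $w$.
The \textbf{weighting of $g\in\{\pm1\}^n$} is given by $w_{uv}:=g_ug_vB_{uv}$.
For this weighting, $\diag(g)L(w)\diag(g)$ is the dual certificate used in~\cite{ABH,MX}, and we call the certificate \textbf{strict} if $\lambda(w)>0$.
The first half of the next proof is the standard duality argument.

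\begin{lemma}
\label{lem.recovery}
Let $w$ be the weighting of $g$.
If $\lambda(w,1_V)>0$, then sketch-and-solve with sample $V$ returns $\pm g$.
In particular, if $\lambda(w)>0$, then $gg^\top$ is the unique solution to \eqref{eq.sdp}.
\end{lemma}

\begin{proof}
Let $B_V$ and $Z$ be the $V\times V$ blocks of $B$ and $L(w,1_V)$.
Given $X$ that is feasible in step~2, put $Y:=\diag(g_V)X\diag(g_V)\succeq0$.
Then
\[
\tr(B_Vg_Vg_V^\top)-\tr(B_VX)
=\sum_{u,v\in V}w_{uv}(1-Y_{uv})
=\tr(ZY).
\]
By Lemma~\ref{lem.spectrum}(i), $Z$ is positive semidefinite and its kernel consists of the constants.
Hence $\tr(ZY)\geq0$, with equality only if $Y=J$, and so step~2 produces $\pm g_V$.
By Lemma~\ref{lem.spectrum}(ii), $g_v\sum_{u\in V}B_{uv}g_u>0$ for every $v\notin V$, and so step~3 extends this to $\pm g$.
\end{proof}

The gap $\lambda(w)$ measures the margin by which $g$ is optimal, but not how much cancellation went into that margin, and sampling is sensitive to both.
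We account for this with the function $\psi(x):=x/(1+x)$, which is increasing and concave on $(-1,\infty)$ and satisfies $\psi(x)\leq x$.
If $w$ is the weighting of $g$, we define the \textbf{signal} of $g$ by
\begin{equation}
\label{eq.signal}
\sigma:=\sup_{0\leq t<1}\phi(t),
\qquad
\phi(t):=\lambda\big(\psi(tw)\big).
\end{equation}
Write $w=w^+-w^-$ for the decomposition into positive and negative parts.

\begin{lemma}
\label{lem.signal}
Let $w$ be the weighting of $g$.
\begin{itemize}
\item[(a)]
The function $\phi$ is concave, $\phi(0)=0$, and $\phi(t)\leq t\lambda(w)\leq tn$.
Also, $\sigma>0$ if and only if $\lambda(w)>0$.
\item[(b)]
If $\lambda(w^+)\geq a$ and $L(w^-)\preceq\frac{b}{a}L(w^+)$ for some $a>b\geq0$, then $\sigma\geq\frac12(\sqrt a-\sqrt b)^2$.
\item[(c)]
If $B=2A-J+I$ and $\lambda(w)>0$, then $\sigma\geq\lambda(w)^2/(4n)$.
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{eq.rayleigh}, $\phi$ is a minimum of concave functions.
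The rest of (a) follows from $\psi(tw)\leq tw\leq t$ and the fact that $\phi(t)/t\to\lambda(w)$ as $t\to0$.
For (b), we may assume $b>0$ by taking a limit.
Since $|w|\leq1$, we have $\psi(tw)\geq\frac{t}{1+t}w^+-\frac{t}{1-t}w^-$.
Taking $t=\frac{\sqrt a-\sqrt b}{\sqrt a+\sqrt b}$ gives
\[
L(\psi(tw))
\succeq\Big(\frac{t}{1+t}-\frac{b}{a}\cdot\frac{t}{1-t}\Big)L(w^+)
=\frac{(\sqrt a-\sqrt b)^2}{2a}L(w^+).
\]
In (c), we have $w^\pm=(1\pm w)/2$, so (b) applies with $a=(n+\lambda(w))/2$ and $b=(n-\lambda(w))/2$.
It remains to note that $(\sqrt a-\sqrt b)^2=n-\sqrt{n^2-\lambda(w)^2}\geq\lambda(w)^2/(2n)$.
\end{proof}

To compare with Proposition~\ref{prop.known}, let us estimate the signal of the planted clustering in $\mathsf{SBM}(n/2,n/2,p,q)$ with $B=A-\mu J$ and $\mu=\frac{p+q}{2}$.
Suppose that $p/q>1$ is fixed, $p\to0$, and $pn/\log n\to\infty$, and take $t=\frac{\sqrt p-\sqrt q}{\sqrt p+\sqrt q}$.
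Up to errors of order $p^2$, the mean of $\psi(tw_{uv})$ is $y:=\frac{pt}{1+t}-t\mu$ within a community and $z:=t\mu-\frac{qt}{1-t}$ across.
The weighting with these two values has nontrivial eigenvalues $n(y+z)/2$ and $nz$, where $y+z=\frac12(\sqrt p-\sqrt q)^2$ and $z-y=\frac t2(\sqrt p-\sqrt q)^2\geq0$.
By the matrix Bernstein inequality~\cite{T}, $L(\psi(tw))$ is within $O(\sqrt{pn\log n})=o(pn)$ of its mean with probability $1-o(1)$, and then
\begin{equation}
\label{eq.sbm signal}
\sigma\geq(1-o(1))\cdot\tfrac{n}{4}(\sqrt p-\sqrt q)^2.
\end{equation}
In terms of $\alpha$ and $\beta$, this says that $(\log n)/\sigma\leq(4+o(1))/(\sqrt\alpha-\sqrt\beta)^2$.

\section{Laplacians with random vertex masses}

The matrix $L(w,1_V)=\sum_{u\in V}L_u(w)$ is a sum of independent random matrices, which suggests bounding the expectation of
\[
F(w,m):=\tr e^{-L(w,m)}-1.
\]
This is the sum of $e^{-\lambda}$ over the nontrivial eigenvalues $\lambda$, and so
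\begin{equation}
\label{eq.softmin}
e^{-\lambda(w,m)}\leq F(w,m)\leq ne^{-\lambda(w,m)}.
\end{equation}
For self-adjoint summands, one would now apply Tropp's subadditivity of matrix cumulant generating functions~\cite{T}.
Our summands are not self-adjoint, and their norms grow with the degrees of the graph.
We will prove an inequality of the same form after changing the distribution of the masses.

Given $\gamma\in(0,1)$, put $s:=\log\frac{1}{1-\gamma}\geq\gamma$.
We write $m\sim\mathsf{Mass}(\gamma)$ if the coordinates of $m$ are independent and each is a sum of $\mathsf{Poisson}(s)$ many independent standard exponential variables.
Then $\mathbb{E}e^{-xm_u}=e^{-s\psi(x)}$ for $x>-1$.
Also, $\mathbb{P}\{m_u>0\}=\gamma$, so the support of $m$ is distributed like the sample $V$ in step~1.

\begin{lemma}
\label{lem.laplace}
Let $w$ be any weighting and draw $m\sim\mathsf{Mass}(\gamma)$.
\begin{itemize}
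\item[(a)]
If $w>-1$, then $\mathbb{E}F(w,m)\leq F\big(\frac{sw}{1+w},1\big)$.
\item[(b)]
If $w<1$, then $\mathbb{E}\exp\lambda(w,m)\leq\exp\lambda\big(\frac{sw}{1-w}\big)$.
\end{itemize}
\end{lemma}

Both parts are equalities when $n=2$.
Our plan is to start every mass at $s$, let it diffuse until it has the desired distribution, and deform $w$ along the way so that a power of $F$ is a supermartingale.
Following a trace functional along a diffusion is a familiar strategy, for example from stochastic localization~\cite{E}.
What makes it work here is the next lemma, which bounds the second derivatives of $F$ once they are summed over all vertices.
We write $\partial_u$ for the derivative with respect to $m_u$.

\begin{lemma}
\label{lem.hessian}
For every weighting $w$ and every $m\in[0,\infty)^n$, the function $F=F(w,m)$ satisfies
\[
\frac{1}{F}\sum_um_u(\partial_uF)^2
~\leq~
\sum_um_u\,\partial_u^2F
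~\leq~
\tr\big(L(w^2,m)\,e^{-L(w,m)}\big).
\]
\end{lemma}

\begin{proof}
Call the three quantities $I_1$, $I_2$ and $I_3$.
They are continuous in $m$, so we may assume that every mass is positive.
Then $L:=L(w,m)$ has an eigenbasis $f_1,\ldots,f_n$ that is orthonormal for $\langle\cdot,\cdot\rangle_m$, with $f_1$ constant.
Denote the corresponding eigenvalues by $\lambda_1=0,\lambda_2,\ldots,\lambda_n$, in no particular order.
Write $L_u:=L_u(w)$, and define
\[
h_{ij}(u):=\langle f_i,L_uf_j\rangle_m,
\qquad
c_{ij}:=\langle h_{ij},h_{ji}\rangle_m,
\qquad
T_{ijk}:=\sum_vm_vf_i(v)f_j(v)f_k(v).
\]
The eigenvalue equation reads $\sum_um_uw_{uv}f_k(u)=(d_v-\lambda_k)f_k(v)$, where $d_v=\sum_um_uw_{uv}$.
Therefore
\begin{align*}
\langle h_{ij},f_k\rangle_m
&=\sum_{u,v}m_um_vw_{uv}f_k(u)f_i(v)\big(f_j(v)-f_j(u)\big)\\
&=\sum_vm_v(d_v-\lambda_k)(f_if_jf_k)(v)-\sum_um_u(d_u-\lambda_i)(f_if_jf_k)(u)
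=(\lambda_i-\lambda_k)T_{ijk}.
\end{align*}
The degrees have canceled, and Parseval's identity gives
\begin{equation}
\label{eq.c}
c_{ij}=\sum_kT_{ijk}^2(\lambda_i-\lambda_k)(\lambda_j-\lambda_k).
\end{equation}

Next, we express everything in terms of $h_{ij}$ and $c_{ij}$.
Duhamel's formula, which holds for arbitrary square matrices, gives
\[
\partial_uF=-\tr(L_ue^{-L}),
\qquad
\partial_u^2F=\int_0^1\tr\big(L_ue^{-\theta L}L_ue^{-(1-\theta)L}\big)\,d\theta.
\]
Since $(L_uf)(u)=0$ for every $f$, we also have $L_u^2=L_u(w^2)$.
The matrix of $L_u$ in our eigenbasis is $(h_{ij}(u))_{i,j}$, and so
\begin{equation}
\label{eq.expansions}
\partial_uF=-\sum_ih_{ii}(u)e^{-\lambda_i},
\qquad
I_2=\sum_{i,j}c_{ij}K_{ij},
\qquad
I_3=\sum_{i,j}c_{ij}e^{-\lambda_i},
\end{equation}
where $K_{ij}=K_{ji}:=\int_0^1e^{-\theta\lambda_j-(1-\theta)\lambda_i}\,d\theta$.

We first show that $I_2\leq I_3$.
For $\theta\in[0,1]$, put $X_i:=e^{-\theta\lambda_i}$ and $Y_i:=e^{-(1-\theta)\lambda_i}$.
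Using $c_{ij}=c_{ji}$, then \eqref{eq.c} and the symmetry of $T$, we obtain
\[
I_3-I_2
=\frac12\int_0^1\sum_{i,j}c_{ij}(X_i-X_j)(Y_i-Y_j)\,d\theta
=\frac16\int_0^1\sum_{i,j,k}T_{ijk}^2S_{ijk}\,d\theta,
\]
where $S_{ijk}$ is the sum of $(\lambda_i-\lambda_k)(\lambda_j-\lambda_k)(X_i-X_j)(Y_i-Y_j)$ over the three cyclic shifts of $(i,j,k)$.
It suffices to show that $S_{ijk}\geq0$.
This quantity is symmetric in its indices, so assume $\lambda_i\leq\lambda_j\leq\lambda_k$ and put
\begin{alignat*}{3}
x&:=\lambda_j-\lambda_i,\qquad& P&:=X_j-X_i,\qquad& Q&:=Y_j-Y_i,\\
y&:=\lambda_k-\lambda_j,& P'&:=X_k-X_j,& Q'&:=Y_k-Y_j.
\end{alignat*}
Then
\[
S_{ijk}
=(x+y)yPQ+x(x+y)P'Q'-xy(P+P')(Q+Q')
=(xP'-yP)(xQ'-yQ).
\]
Both factors are nonnegative, since $\lambda\mapsto e^{-\theta\lambda}$ and $\lambda\mapsto e^{-(1-\theta)\lambda}$ are convex.

It remains to show that $I_1\leq I_2$.
Expand $\sum_{i\neq j}c_{ij}K_{ij}$ using \eqref{eq.c}.
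The terms with $k\in\{i,j\}$ vanish.
Each set of three distinct indices, labeled so that $\lambda_i\leq\lambda_j\leq\lambda_k$, contributes
\[
2T_{ijk}^2\Big((x+y)yK_{ij}+x(x+y)K_{jk}-xyK_{ik}\Big),
\]
which is nonnegative since $K_{ik}\leq K_{ij}$.
Hence $I_2\geq\sum_ic_{ii}e^{-\lambda_i}$.
On the other hand, $h_{11}=0$ because $f_1$ is constant, and so \eqref{eq.expansions} and Cauchy--Schwarz give
\[
(\partial_uF)^2
\leq\Big(\sum_{i\geq2}e^{-\lambda_i}\Big)\Big(\sum_{i\geq2}h_{ii}(u)^2e^{-\lambda_i}\Big)
=F\sum_ih_{ii}(u)^2e^{-\lambda_i}.
\]
Multiplying by $m_u/F$ and summing over $u$ yields $I_1\leq\sum_ic_{ii}e^{-\lambda_i}\leq I_2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem.laplace}]
We will prove that if $r=1$ or $r<0$, and if $1+rw>0$, then
\begin{equation}
\label{eq.power}
\mathbb{E}\big[F(w,m)^r\big]\leq F\big(\tfrac{sw}{1+rw},1\big)^r.
\end{equation}
Let $m_1(\tau),\ldots,m_n(\tau)$ be independent Feller diffusions, that is, nonnegative solutions to $dm_u=\sqrt{2m_u}\,dW_u$ with $m_u(0)=s$, where the $W_u$ are independent Brownian motions.
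Each is a squared Bessel process of dimension $0$ run at half speed, and so $\mathbb{E}e^{-xm_u(\tau)}=e^{-sx/(1+\tau x)}$ for $x\geq0$; see Chapter~XI in~\cite{RY}.
In particular, $m(1)\sim\mathsf{Mass}(\gamma)$.
For $\tau\in[0,1]$, put
\[
w_\tau:=\frac{w}{1+r(1-\tau)w},
\qquad
\Phi(\tau,m):=F(w_\tau,m)^r.
\]
Since $F$ is smooth everywhere and positive for nonnegative masses, $\Phi$ is smooth in a neighborhood of $[0,1]\times[0,\infty)^n$.
Let $I_1\leq I_2\leq I_3$ be the quantities in Lemma~\ref{lem.hessian} at $(w_\tau,m)$.
We have $\frac{d}{d\tau}w_\tau=rw_\tau^2$, and $L(w,m)$ is linear in $w$, so $\partial_\tau\Phi=-r^2F^{r-1}I_3$.
It follows that
\[
\partial_\tau\Phi+\sum_um_u\partial_u^2\Phi
=F^{r-1}\Big(-r^2I_3+rI_2+r(r-1)I_1\Big).
\]
If $r=1$, the last factor is $I_2-I_3\leq0$.
If $r<0$, it equals $r^2(I_1-I_3)+r(I_2-I_1)\leq0$.
By It\^o's formula, $\Phi(\tau,m(\tau))$ is a local supermartingale.
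It is nonnegative, so Fatou's lemma gives $\mathbb{E}\Phi(1,m(1))\leq\Phi(0,m(0))$, which is \eqref{eq.power}.

Part~(a) is the case $r=1$.
For (b), take $\kappa>0$ and apply \eqref{eq.power} to the weighting $w/\kappa$ with $r=-\kappa$.
Using \eqref{eq.softmin} on both sides gives
\[
n^{-\kappa}\,\mathbb{E}\exp\lambda(w,m)\leq\exp\lambda\big(\tfrac{sw}{1-w}\big),
\]
and we let $\kappa\to0$.
\end{proof}

Sketch-and-solve gives every sampled vertex the same mass.
We can return to this setting at the cost of a constant factor in the failure probability, since the conditions in Lemma~\ref{lem.spectrum} are multilinear in the masses.
The fourth moment argument below is standard; see~\cite{AGK} and Chapter~9 in~\cite{O}.

\begin{lemma}
\label{lem.bernoulli}
There is a universal constant $C$ such that the following holds.
If $w>-1$ is a weighting and $V$ contains each vertex independently with probability $\gamma\in(0,1)$, then
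\[
\mathbb{P}\{\lambda(w,1_V)\leq0\}\leq Cn(1-\gamma)^{\lambda(\psi(w))}.
\]
\end{lemma}

\begin{proof}
Realize $V$ as the support of $m\sim\mathsf{Mass}(\gamma)$.
Given $V$, the masses $(m_u)_{u\in V}$ are independent copies of $m_1$ conditioned on being positive.
The $k$th cumulant of $m_1$ is $k!\,s$, and the conditioning divides each moment by $1-e^{-s}$.
The kurtosis of the conditional law is therefore continuous in $s\in(0,\infty)$, with limits $9$ at $0$ and $3$ at $\infty$.
Hence it is bounded by a universal constant $M_0\geq1$.
Put $M:=16M_0$.

We claim that every multilinear polynomial $Y$ of degree at most $k$ in these masses satisfies $\mathbb{E}Y^4\leq M^k(\mathbb{E}Y^2)^2$.
This is clear for constants, and we induct on the number of variables.
Write $Y=\xi U+R$, where $\xi$ is the last variable standardized to have mean $0$ and variance $1$, and where $U$ and $R$ are multilinear in the other variables, of degrees at most $k-1$ and $k$.
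Since $|\mathbb{E}\xi^3|\leq\sqrt{M_0}$ and $4\sqrt{M_0}|U^3R|\leq2M_0U^4+2U^2R^2$, we have
\[
\mathbb{E}Y^4
\leq3M_0\,\mathbb{E}U^4+8\,\mathbb{E}U^2R^2+\mathbb{E}R^4
\leq M^k(\mathbb{E}U^2+\mathbb{E}R^2)^2
=M^k(\mathbb{E}Y^2)^2,
\]
where the second step uses Cauchy--Schwarz and the induction hypothesis.
Now suppose that $k=2$, $\mathbb{E}Y=0$ and $\mathbb{E}Y^2=1$.
By H\"older's inequality and then Cauchy--Schwarz,
\[
M^{-1}\leq(\mathbb{E}Y^4)^{-1/2}\leq\mathbb{E}|Y|=2\,\mathbb{E}\max(-Y,0)\leq2\,\mathbb{P}\{Y\leq0\}^{1/2}.
\]
Thus every multilinear $Y$ of degree at most $2$ has $\mathbb{P}\{Y\leq\mathbb{E}Y\}\geq1/C$, where $C:=4M^2$.

Condition on a set $V$ with $\lambda(w,1_V)\leq0$.
Then one of the sums in Lemma~\ref{lem.spectrum}(i) or (ii) is nonpositive for the masses $1_V$.
Let $Y$ be the same sum for the masses $m$.
It is multilinear and homogeneous of degree at most $2$, and the masses in $V$ have a common positive mean, so $\mathbb{E}[Y|V]\leq0$.
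With conditional probability at least $1/C$, we therefore have $Y\leq0$, in which case $\lambda(w,m)\leq0$.
Combining this with \eqref{eq.softmin} and Lemma~\ref{lem.laplace}(a) gives
\[
\mathbb{P}\{\lambda(w,1_V)\leq0\}
\leq C\,\mathbb{P}\{\lambda(w,m)\leq0\}
\leq C\,\mathbb{E}F(w,m)
\leq Cne^{-s\lambda(\psi(w))}.
\qedhere
\]
\end{proof}

Negative weights are useful even for ordinary graphs, since subtracting a constant from the weighting turns positivity into a bound on the spectral gap.
Recall that the algebraic connectivity of a graph with adjacency matrix $A$ is $\lambda(A)$.

\begin{corollary}
\label{cor.connectivity}
Let $G$ be a graph on $n$ vertices with algebraic connectivity $a>0$, let $V$ contain each vertex independently with probability $\gamma\in(0,1)$, and take $\epsilon\in(0,1)$.
With probability at least $1-Cne^{-\epsilon^2\gamma a}$, every nontrivial Laplacian eigenvalue of the induced subgraph $G[V]$ exceeds $(1-\epsilon)^2a|V|/n$.
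\end{corollary}

\begin{proof}
Put $c:=(1-\epsilon)^2a/n$, $\tau:=\frac{\epsilon}{1-\epsilon}$ and $w:=\frac{\tau}{1+\tau c}(A-c)>-1$.
Then $\psi(w)$ equals $\epsilon(1-c)$ on edges and $-\tau c$ on non-edges.
Hence $\psi(w)\geq\epsilon A-\tau c$, and so $\lambda(\psi(w))\geq\epsilon a-\tau cn=\epsilon^2a$.
By Lemma~\ref{lem.spectrum}, $\lambda(w,1_V)>0$ is equivalent to $\lambda(A,1_V)>c|V|$.
Now apply Lemma~\ref{lem.bernoulli}.
\end{proof}

Bahmani, Romberg and Tetali~\cite{BRT} studied the same quantity, with error terms that grow with the degrees of $G$.
Corollary~\ref{cor.connectivity} has no such terms, and it applies as soon as $\gamma$ is a large multiple of $(\log n)/a$.
Vertex connectivity behaves differently: a $k$-connected graph may need $\gamma$ of order $\sqrt{(\log n)/k}$ to remain connected~\cite{CGGHK}.

\section{Main result}

Lemma~\ref{lem.laplace}(b) says that a sketch is unlikely to show a large gap unless the whole graph has a strict certificate.
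This suggests the following \textbf{test} of a candidate $g\in\{\pm1\}^n$ at rate $\gamma\in(0,1)$ and level $\delta\in(0,1)$.
Let $w$ be the weighting of $g$, put $\ell:=\lceil\log_2n\rceil$, draw $m\sim\mathsf{Mass}(\gamma)$ independently of $g$, and accept if
\[
\lambda\big(\psi(tw),m\big)\geq\log(\ell/\delta)
\qquad
\text{for some }t\in\{2^{-2},2^{-3},\ldots,2^{-\ell-1}\}.
\]
The test reads only the columns of $B$ in the support $V$ of $m$.
For each $t$, it solves one symmetric eigenvalue problem of size $|V|$ and computes one weighted vote for each vertex outside $V$.

\begin{theorem}[main result]
\label{thm.main}
Take any symmetric $B\in[-1,1]^{n\times n}$ and any $g\in\{\pm1\}^n$, let $\sigma$ denote the signal of $g$, and select $\gamma,\delta\in(0,1)$.
\begin{itemize}
\item[(a)]
Sketch-and-solve at rate $\gamma$ returns $\pm g$ with probability at least $1-Cn(1-\gamma)^\sigma$, where $C$ is a universal constant.
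\item[(b)]
If $gg^\top$ is not the unique solution to \eqref{eq.sdp}, then the test accepts $g$ with probability at most $\delta$.
\item[(c)]
If $\gamma\sigma\geq4\log(n\ell/\delta^2)$, then the test accepts $g$ with probability at least $1-\delta$.
\end{itemize}
\end{theorem}

All of these probabilities refer to the sketch alone.
For example, consider any graph for which the Abbe--Bandeira--Hall certificate has gap $\lambda(w)>0$.
By Lemma~\ref{lem.signal}(c), a sample of expected size $(4+\epsilon)(n/\lambda(w))^2\log n$ recovers the optimum with probability $1-o(1)$.

\begin{proof}[Proof of Theorem~\ref{thm.main}]
Let $w$ be the weighting of $g$, and recall $\phi$ from \eqref{eq.signal}.
For each $t\in(0,1)$, we have $tw>-1$ and $\lambda(tw,1_V)=t\lambda(w,1_V)$.
By Lemmas~\ref{lem.recovery} and~\ref{lem.bernoulli}, sketch-and-solve fails to return $\pm g$ with probability at most $Cn(1-\gamma)^{\phi(t)}$.
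Optimizing over $t$ gives (a).

For (b), Lemma~\ref{lem.recovery} implies that $\lambda(w)\leq0$.
Fix one of the $\ell$ values of $t$ in the test and put $w':=\psi(tw)$.
Then $-1<w'<1$ and $\frac{w'}{1-w'}=tw$, and so Lemma~\ref{lem.laplace}(b) gives
\[
\mathbb{E}e^{\lambda(w',m)}\leq e^{st\lambda(w)}\leq1.
\]
By Markov's inequality, this value of $t$ causes acceptance with probability at most $\delta/\ell$.
A union bound finishes the proof of (b).

For (c), the hypothesis forces $\sigma>1$.
By Lemma~\ref{lem.signal}(a), $\phi(\tau)\leq1$ for $\tau\leq2^{-\ell}$, so $\sigma$ is the supremum of $\phi$ over $[2^{-\ell},1)$.
For each $\tau$ in this interval, the test uses some $t$ with $\tau/2\leq2t\leq\tau$, and if $\phi(\tau)\geq0$, then concavity gives $\phi(2t)\geq\phi(\tau)/2$.
The test uses finitely many values of $t$, so one of them satisfies $\phi(2t)\geq\sigma/2$.
For this $t$, the weighting $w':=\psi(tw)$ has $\frac{w'}{1+w'}=\frac12\psi(2tw)$.
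Markov's inequality, \eqref{eq.softmin} and Lemma~\ref{lem.laplace}(a) then give
\[
\mathbb{P}\big\{\lambda(w',m)<\log(\ell/\delta)\big\}
\leq\frac{\ell}{\delta}\,\mathbb{E}F(w',m)
\leq\frac{n\ell}{\delta}e^{-s\phi(2t)/2}
\leq\frac{n\ell}{\delta}e^{-\gamma\sigma/4}
\leq\delta.
\qedhere
\]
\end{proof}

Neither the method nor the test needs to know $\sigma$, so we can select $\gamma$ by \textbf{doubling}.
For $\gamma=2^{-\ell},2^{-\ell+1},\ldots,2^{-1}$ in turn, run sketch-and-solve at rate $\gamma$, and test its output (if any) at rate $\gamma$ and level $\delta/\ell$, using fresh randomness each time.
Return the first candidate that is accepted.
If there is none, solve \eqref{eq.sdp} in full, which we count as rate $1$.

\begin{corollary}
\label{cor.doubling}
For every symmetric $B\in[-1,1]^{n\times n}$, the probability that doubling accepts some $x$ for which $xx^\top$ is not the unique solution to \eqref{eq.sdp} is at most $\delta$.
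If some $g$ has signal $\sigma>0$, then with probability at least $1-3\delta$, doubling returns $\pm g$ and stops at a rate of $O(\log(n/\delta)/\sigma)$.
\end{corollary}

\begin{proof}
The first claim follows from Theorem~\ref{thm.main}(b) and a union bound over the $\ell$ rounds.
For the second, put $\gamma_0:=C'\log(n/\delta)/\sigma$, where $C'$ is a large universal constant.
Then $\gamma_0\geq2^{-\ell}$ because $\sigma\leq n$.
By Theorem~\ref{thm.main}(a) and (c), a round with $\gamma\geq\gamma_0$ finds and accepts $\pm g$ with probability at least $1-2\delta$.
If $\gamma_0\leq1/2$, then some round has rate in $[\gamma_0,2\gamma_0]$, and otherwise every rate is at most $2\gamma_0$.
Finally, $gg^\top$ is the unique solution by Lemmas~\ref{lem.recovery} and~\ref{lem.signal}(a), so a different candidate is accepted with probability at most $\delta$.
\end{proof}

Theorem~\ref{thm.main}(a) gives success with probability $1-o(1)$ when $\gamma\sigma\geq c\log n$ for a fixed $c>1$.
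This is best possible up to a factor of $2$:

\begin{proposition}
\label{prop.sharp}
For every $c\in(0,1/2)$, there is a sequence of graphs on $n\to\infty$ vertices, with $B=2A-J+I$, clusterings $g$ of signal $\sigma$, and rates $\gamma$, such that $\gamma\sigma\geq c\log n$ and yet sketch-and-solve returns $\pm g$ with probability $o(1)$.
\end{proposition}

\begin{proof}
Since $c<1/2$, we may select a small $\epsilon>0$ and then $\kappa>0$ so that
\[
\tfrac{\kappa\epsilon^2}{4}>c,
\qquad
\rho:=\tfrac{\kappa}{2}\log\tfrac{1}{1-\epsilon^2}<1.
\]
Put $\gamma:=(\kappa\log n)/n$, and draw $G\sim\mathsf{SBM}(\frac n2,\frac n2,\frac{1+\epsilon}{2},\frac{1-\epsilon}{2})$ with planted clustering $g$.
The weighting $w$ of $g$ consists of independent signs of mean $\epsilon$.
With probability $1-o(1)$, the matrix Bernstein inequality gives $\lambda(w)=(\epsilon+o(1))n$, and then $\gamma\sigma\geq c\log n$ by Lemma~\ref{lem.signal}(c).

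Sketch-and-solve returns $\pm g$ only if $\sum_{u\in V}w_{uv}>0$ for every $v\notin V$.
With probability $1-o(1)$, we have $|V|=(\kappa+o(1))\log n$.
Given such a $V$, these $n-|V|$ events are independent, and by Cram\'er's theorem, each fails with probability $(1-\epsilon^2)^{(1/2+o(1))|V|}=n^{-\rho+o(1)}$.
Hence the probability of success over both $G$ and $V$ is $o(1)$.
By Markov's inequality, all but an $o(1)$ fraction of the draws of $G$ have both desired properties.
\end{proof}

\section{Discussion}

We have shown that the success of sketch-and-solve follows from a spectral property of the input, and that a second sketch can confirm this success.
The signal $\sigma$ thus gives a deterministic meaning to the thesis of Mixon and Xie that more signal makes clustering cheaper.

We did not determine the best constant.
Theorem~\ref{thm.main} and Proposition~\ref{prop.sharp} differ by a factor of $2$, and the same factor separates \eqref{eq.sbm signal} from Proposition~\ref{prop.known}(b), which remains the better result for the block model itself.
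The loss comes from the exponential masses, which fluctuate more than the unit masses that the algorithm uses.
For the examples in Proposition~\ref{prop.sharp}, the gap would be closed by the Bernoulli analog of Lemma~\ref{lem.laplace}(a), namely
\[
\mathbb{E}F(w,1_V)\leq F\big(-\log(1-\gamma+\gamma e^{-w}),1\big),
\]
but we do not know whether this inequality holds.

There are other questions.
The definition \eqref{eq.signal} uses one value of $t$ for the whole graph, so it can be pessimistic when some parts of the graph are much noisier than others.
Is there a spectral quantity that determines the best sampling rate for every graph, up to a logarithmic factor?
Also, the cancellation behind \eqref{eq.c} relies on the dual certificate being a Laplacian.
The certificates for three or more communities and for $k$-means have additional terms, and it is open whether they can be verified from a sketch.

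\end{document}
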